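# Interaction-Force Transport Converges Without a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes the gradient flow of the Kullback–Leibler (KL) divergence in the interaction-force transport (IFT) geometry, the infimal convolution of the Wasserstein and maximum mean discrepancy (MMD) tensors. So far, this flow was defined only formally, and its decay was derived from a log-Sobolev inequality for the target. We prove that it is well posed for every target probability measure and converges exponentially at a rate that is uniform over all targets. For the Gaussian kernel with interaction weight $\beta$, the KL divergence decays at least like $e^{-4\beta t}$ in every dimension, and the constant $4$ is sharp. After a universal time, the log-density ratio is uniformly small, however large the initial energy. We identify the exact rate for each target and prove convergence of the JKO-splitting scheme. Finally, we show that geodesic convexity cannot explain these results: for the Gaussian kernel, IFT geodesics are unique, and every non-constant geodesic is singular at a dense set of times.

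## 1 Introduction

Gradient flows of probability measures are a standard way to design and analyze methods for sampling and inference. Such a flow is specified by an energy and a geometry. In Bayesian inference, the energy is the divergence $\mathrm{D_{KL}}(\mu|\pi)$ to a target $\pi$. The Wasserstein geometry then yields the Fokker–Planck equation (Jordan et al., 1998), whose speed is governed by the log-Sobolev inequality (LSI) for $\pi$. The LSI constant can be exponentially small for multimodal targets, and it vanishes for heavy-tailed ones.

Much work has therefore gone into finding a geometry whose rate does not depend on the target. The main candidate is the Wasserstein–Fisher–Rao (WFR) geometry, which adds birth and death to transport. Lu et al. (2019), Lu et al. (2023) and Domingo-Enrich and Pooladian (2023) obtain target-independent asymptotic rates for birth–death dynamics, after a delay that depends on the initial density ratio. Crucinio and Pathiraja (2026) analyze WFR through preservation of log-concavity. However, the birth–death part satisfies no global Łojasiewicz inequality for the KL energy (Carrillo et al., 2024; Mielke and Zhu, 2025). Chewi et al. (2020) do obtain a universal rate, but with a kernel built from the spectral decomposition of the target's own Langevin generator.

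Gladin, Dvurechensky, Mielke and Zhu (2024) replaced birth and death by the MMD tensor of Zhu and Mielke (2024). Their spherical IFT flow of the KL energy is

$$
\dot\mu=\alpha\operatorname{div}\Big(\mu\nabla\log\frac{d\mu}{d\pi}\Big)-\beta\,\mathcal K^{-1}\Big(\log\frac{d\mu}{d\pi}-c(t)\Big),\tag{1}
$$

where $\alpha,\beta>0$, $\mathcal K$ is the integral operator of a fixed kernel, and $c(t)$ preserves mass. Their Proposition 3.6 derives exponential decay from the LSI by discarding the $\beta$-term, and so gives the same bound as for the Langevin diffusion. This leaves open whether the interaction force improves the rate at all. It also leaves open whether (1) has a non-negative solution. For the Gaussian kernel, $\mathcal K^{-1}$ has infinite order, and it acts on the logarithm of the unknown.

We settle both questions. Our contributions are:

1. **Well-posedness for every target** (Theorem 3.1). Equation (1) has a unique global solution from every initial datum of finite energy. The target needs no density, smoothness, moments or connected support.

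2. **Convergence without an LSI** (Theorems 3.2 and 3.3). For the Gaussian kernel of any bandwidth, in any dimension and for every $\pi$,
$$
\mathrm{D_{KL}}(\mu_t|\pi)\le\min\Big\{e^{-4\beta t}\,\mathrm{D_{KL}}(\mu_0|\pi),\ \frac{2}{\beta t}\Big\}.
$$
We also prove uniform convergence of $\log(d\mu_t/d\pi)$ and find the exact rate for each target. Proposition 3.4 characterizes the geometries with a universal Łojasiewicz constant, and excludes the Wasserstein, WFR and Stein geometries.

3. **Discrete time** (Theorem 3.5). The JKO-splitting scheme has a universal linear rate for all step sizes. For regular targets on compact domains, it converges to the flow.

4. **Singular geodesics** (Theorem 3.6). For the Gaussian kernel on a compact domain, any two distinct measures are joined by exactly one IFT geodesic. It is singular at a dense set of times, even when its endpoints are smooth and positive.

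**Notation.** The set $X\subset\mathbb R^d$ is closed and convex with non-empty interior, possibly $\mathbb R^d$ itself, and $\mathcal P=\mathcal P(X)$. The target $\pi\in\mathcal P$ is not a Dirac mass. We write $\operatorname{osc}f=\sup f-\inf f$ and $\|\mu-\nu\|_1=|\mu-\nu|(X)$, so Pinsker's inequality reads $\|\mu-\nu\|_1^2\le2\,\mathrm{D_{KL}}(\mu|\nu)$. Inner products and norms without subscripts are those of the reproducing kernel Hilbert space.

## 2 Background

### 2.1 Gradient flows and functional inequalities

A geometry is described by its Onsager operator $\mathbb K(\mu)$, the inverse of the metric tensor. The gradient flow of the KL energy is $\dot\mu=-\mathbb K(\mu)\xi$, where $\xi=\log(d\mu/d\pi)$ up to a constant. It dissipates energy at the rate $Q_\mu(\xi)=\int\xi\,\mathbb K(\mu)\xi$. A Łojasiewicz inequality

$$
Q_\mu(\xi)\ge c\,\mathrm{D_{KL}}(\mu|\pi)\tag{Ł}
$$

therefore gives decay like $e^{-ct}$. For the Wasserstein geometry, $Q_\mu(\xi)=\int|\nabla\xi|^2d\mu$ and (Ł) is the LSI. We denote its best constant by $c_{\rm LSI}$, and the best constant in $\int|\nabla f|^2d\pi\ge c\operatorname{Var}_\pi f$ by $c_{\rm P}$. Both are taken over bounded $C^1$ functions, and both may be zero.

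### 2.2 Reproducing kernels, MMD and exponential tilts

Let $k$ be a characteristic kernel on $X$ with reproducing kernel Hilbert space $\mathcal H\subset C^1(X)$. We assume that

$$
D:=\sup_{x,y}\|k(x,\cdot)-k(y,\cdot)\|<\infty,\qquad L:=\sup_{\|f\|\le1}\sup_x|\nabla f(x)|<\infty .
$$

Then $k$ is bounded and $\operatorname{osc}f\le D\|f\|$. The Gaussian kernel $e^{-|x-y|^2/2\sigma^2}$ has $D^2\le2$ and $L\le1/\sigma$ in every dimension. Inverse multiquadric and differentiable Matérn kernels also qualify. Two constants will recur:

$$
T:=D^2/\beta,\qquad\kappa:=\alpha L^2/\beta .
$$

Let $H$ be the orthogonal complement of the constant functions contained in $\mathcal H$. Thus $H=\mathcal H$ if $1\notin\mathcal H$. Define $m(\mu)\in H$ by $\langle m(\mu),f\rangle=\int f\,d\mu$ for $f\in H$. For $\mu,\nu\in\mathcal P$,

$$
\operatorname{MMD}(\mu,\nu)=\|m(\mu)-m(\nu)\|\le\min\big\{\tfrac D2\|\mu-\nu\|_1,\ L\,W_2(\mu,\nu)\big\}.\tag{2}
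$$

In the coordinate $m$, the spherical IFT Onsager operator is the self-adjoint operator $A_\mu$ on $H$ given by

$$
\langle f,A_\mu g\rangle=\alpha\int\nabla f\cdot\nabla g\,d\mu+\beta\langle f,g\rangle .
$$

The same operator appears in the kernel Sobolev discrepancy of Mroueh et al. (2019). It satisfies

$$
\beta\le A_\mu\le(1+\kappa)\beta,\qquad\|A_\mu-A_\nu\|\le\kappa\beta\|\mu-\nu\|_1 .\tag{3}
$$

For bounded $\xi$, put $\Lambda(\xi)=\log\int e^\xi d\pi$ and $\pi_\xi=e^{\xi-\Lambda(\xi)}\pi$. The measures $\pi_\xi$ with $\xi\in H$ form the kernel exponential family of $\pi$ (see Sriperumbudur et al., 2017).

## 3 The spherical IFT gradient flow of the KL energy

All proofs for this section are in the appendix.

### 3.1 Well-posedness of the gradient flow equation

Testing (1) against $f\in H$ removes $\mathcal K^{-1}$ and leads to the following definition. A curve $(\mu_t)_{t\ge0}$ in $\mathcal P$ is a **solution** if there is $\xi\in L^2_{\rm loc}([0,\infty);H)$ with

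$$
\mu_t=\pi_{\xi_t}\ \text{ for a.e. }t,\qquad m(\mu_t)=m(\mu_0)-\int_0^tA_{\mu_s}\xi_s\,ds\ \text{ for all }t.\tag{4}
$$

Here $\xi_t$ is the bracket in the last term of (1). If $1\in\mathcal H$, the condition $\xi_t\perp1$ gives exactly the constant $c(t)$ of Gladin et al. If $\pi$ does not have full support, the equation also selects the values of $\xi_t$ off the support. We write

$$
E(t)=\mathrm{D_{KL}}(\mu_t|\pi),\qquad I(t)=\langle\xi_t,A_{\mu_t}\xi_t\rangle .
$$

**Theorem 3.1 (Well-posedness for every target).** *Let $E_0:=\mathrm{D_{KL}}(\mu_0|\pi)<\infty$. There is exactly one solution starting from $\mu_0$. Its energy is at most $E_0$, is locally absolutely continuous on $(0,\infty)$, and satisfies $\dot E=-I$ almost everywhere. For all $0\le s<t$,*

$$
\Big\|\log\frac{d\mu_t}{d\pi}\Big\|_{L^\infty(\pi)}^2\le\frac{T\,E(s)}{t-s}\,e^{\kappa E(s)/16}.\tag{5}
$$

*If two initial data have energy at most $M$ and $\operatorname{MMD}(\mu_0,\tilde\mu_0)\le\delta$ with $0<\delta\le\frac12$, then*

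$$
\sup_{t\ge0}\operatorname{MMD}(\mu_t,\tilde\mu_t)\le C\delta\,e^{C\sqrt{\log(1/\delta)}},\tag{6}
$$

*where $C$ depends only on $\alpha,\beta,D,L$ and $M$.*

By (5), the flow immediately fills the whole support of $\pi$, even if that support is disconnected and $\mu_0$ charges only one component.

For $\alpha=0$, (4) is a convex gradient flow in a Hilbert space and falls under Brezis (1973). For $\alpha>0$, the metric depends on the state. The theory of doubly nonlinear equations (Mielke et al., 2013) addresses existence in such settings, but does not give uniqueness. The uniqueness theory of Ambrosio et al. (2008) needs geodesic semiconvexity, which fails by Theorem 3.6.

Instead, we differentiate the dissipation in time, as Bakry and Émery (1985) do. For a regularized flow, this gives

$$
\dot I+\operatorname{Var}_{\mu_t}(\dot\xi_t)\le\frac\kappa{16}I^2 .\tag{7}
$$

No derivative of $\pi$ appears in (7). It controls the variation of the metric along the flow well enough to prove uniqueness.

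### 3.2 Global exponential convergence for every target

The MMD tensor does not degenerate where $\mu$ has little mass. Its dissipation therefore controls the oscillation of the log-density ratio, and the argument behind Hoeffding's lemma (Hoeffding, 1963) applies.

**Theorem 3.2 (Universal Łojasiewicz inequality).** *For every $\pi$ and every $\xi\in H$, with $E=\mathrm{D_{KL}}(\pi_\xi|\pi)$,*

$$
\langle\xi,A_{\pi_\xi}\xi\rangle\ge\alpha c_{\rm LSI}E+\frac1T\max\{8E,E^2\}.\tag{8}
$$

*Consequently, every solution in Theorem 3.1 satisfies*

$$
E(t)\le e^{-(\alpha c_{\rm LSI}+8/T)\,t}E_0,\qquad E(t)\le T/t .\tag{9}
$$

The second bound shows that the flow reaches $E\le1$ by time $T$ from any initial energy. From then on, its speed is determined by the spectral gap

$$
\lambda:=\inf_{f\in H,\ \operatorname{Var}_\pi f>0}\frac{\alpha\int|\nabla f|^2d\pi+\beta\|f\|^2}{\operatorname{Var}_\pi f}\ \ge\ \alpha c_{\rm P}+\frac4T .
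$$

The lower bound follows from $\operatorname{Var}_\pi f\le(\operatorname{osc}f)^2/4$.

**Theorem 3.3 (Uniform mixing at the exact rate).** *For every $\pi$ and every initial datum of finite energy,*

$$
\mathrm{D_{KL}}(\mu_t|\pi)\le e^{-2\lambda(t-3T)}\quad(t\ge T),\qquad
\Big\|\log\frac{d\mu_t}{d\pi}\Big\|_{L^\infty(\pi)}\le e^{\kappa/32}e^{-\lambda(t-4T)}\quad(t\ge2T).
$$

*Conversely, for every $\pi$ there are an initial datum of finite energy and $c>0$ such that $\mathrm{D_{KL}}(\mu_t|\pi)\ge c\,e^{-2\lambda t}$ for all $t\ge0$.*

Thus a time of order $T(1+\kappa+\log(1/\varepsilon))$ suffices for $e^{-\varepsilon}\pi\le\mu_t\le e^\varepsilon\pi$, uniformly over targets and initial data. The next result identifies the property of the geometry behind (8). It parallels the dual form of the transport–entropy inequality of Bobkov and Götze (1999).

**Proposition 3.4 (Geometries with a universal constant).** *Let $(Q_\mu)_{\mu\in\mathcal P}$ be quadratic forms on a linear space $\mathcal V$ of bounded measurable functions, and let $c>0$. Then (Ł) holds for all $\pi\in\mathcal P$ and $\xi\in\mathcal V$, with $\mu=\pi_\xi$, if and only if*

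$$
\log\int e^\xi d\mu-\int\xi\,d\mu\le\frac1c\,Q_\mu(\xi)\qquad\text{for all }\mu\in\mathcal P,\ \xi\in\mathcal V.\tag{10}
$$

*No such $c$ exists if $\mathcal V\supset C_c^\infty$ and $Q_\mu(\xi)\le C\int(\xi^2+|\nabla\xi|^2)\,d\mu$. This covers the Wasserstein, spherical Hellinger and spherical WFR geometries, and the Stein geometry of any bounded kernel.*

### 3.3 Minimizing movements and JKO-splitting

Following Gallouët and Monsaingeon (2017), Gladin et al. discretize the flow by alternating two proximal steps:

$$
\begin{aligned}
\mu^{\ell+1/2}&=\operatorname*{argmin}_{\mu\in\mathcal P}\ \mathrm{D_{KL}}(\mu|\pi)+\tfrac1{2\tau}W_2^2(\mu,\mu^\ell),\\
\mu^{\ell+1}&=\operatorname*{argmin}_{\mu\in\mathcal P}\ \mathrm{D_{KL}}(\mu|\pi)+\tfrac1{2\eta}\operatorname{MMD}^2(\mu,\mu^{\ell+1/2}).
\end{aligned}
$$

**Theorem 3.5 (Convergence of the splitting scheme).** *Let $\mu^0$ have finite energy.*

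*(a) For every $\pi$ and all $\tau,\eta>0$,*

$$
\mathrm{D_{KL}}(\mu^1|\pi)\le\frac{D^2}{2\eta},\qquad
\mathrm{D_{KL}}(\mu^{\ell+1}|\pi)\le\Big(1+\frac{4\eta}{D^2}\Big)^{-2}\mathrm{D_{KL}}(\mu^\ell|\pi).
$$

*(b) Let $X$ be compact, $\pi=e^{-V}dx$ with $V$ Lipschitz, $\tau=\alpha h$ and $\eta=\beta h$. As $h\to0$, the iterates $\mu^{\lceil t/h\rceil}$ converge in MMD, locally uniformly in $t$, to the solution starting from $\mu^0$.*

### 3.4 Geodesics and the failure of geodesic convexity

A curve $(\mu_t)_{t\in[0,1]}$ in $\mathcal P$ is *admissible* if $m_t=m(\mu_t)$ belongs to $W^{1,2}(0,1;H)$. Its action is

$$
\mathcal A(\mu)=\int_0^1\langle\dot m_t,A_{\mu_t}^{-1}\dot m_t\rangle\,dt .
$$

The integrand is the infimal convolution of the two tensors. Indeed, by Cauchy–Schwarz it is the minimum of $\alpha^{-1}\int|b|^2d\mu_t+\beta^{-1}\|g\|^2$ over all $b,g$ with $\langle\dot m_t,f\rangle=\int b\cdot\nabla f\,d\mu_t+\langle g,f\rangle$ for every $f\in H$. The squared IFT distance is the least action between two endpoints, and a *geodesic* is a minimizer.

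Wasserstein and MMD geodesics both preserve absolute continuity. Their infimal convolution destroys it.

**Theorem 3.6 (IFT geodesics are unique and singular).** *Let $X$ be compact and $k$ Gaussian. Any two distinct $\mu_0,\mu_1\in\mathcal P$ are joined by exactly one geodesic. There is a set $S\subset(0,1)$, of positive measure in every subinterval, such that for each $t\in S$ the measure $\mu_t$ is supported in the zero set of a non-zero real-analytic function. For these $t$, the measure $\mu_t$ is singular with respect to Lebesgue measure, and it is finitely supported if $d=1$.*

For any target with a density, the KL energy is therefore infinite at a dense set of times on every non-constant geodesic. It is not geodesically semiconvex, even near $\pi$. The reason is that the unconstrained geodesic equation $\dot\xi+\frac\alpha2|\nabla\xi|^2=0$ has no non-zero solution in the Gaussian space $H$ on any time interval. The constraint $\mu_t\ge0$ must then be active in every interval.

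## 4 Example

Let $X=\mathbb R^d$, let $k$ be Gaussian, so that $T=2/\beta$, and consider

$$
\pi=\tfrac12\mathcal N(a,\varepsilon^2\mathrm{Id})+\tfrac12\mathcal N(-a,\varepsilon^2\mathrm{Id}),\qquad f=k(a,\cdot)-k(-a,\cdot).
$$

As $|a|\to\infty$ and $\varepsilon\to0$, we have $\|f\|^2\to2$, $\operatorname{Var}_\pi f\to1$ and $\int|\nabla f|^2d\pi\to0$. Hence $c_{\rm LSI}\le2c_{\rm P}\to0$, and the previously known decay rate $\alpha c_{\rm LSI}$ vanishes in the limit. In contrast, (9) gives the rate $4\beta$ for all $a$ and $\varepsilon$.

The same test function shows that $\lambda\to2\beta$. By the last part of Theorem 3.3, no rate larger than $4\beta$ holds for all two-component Gaussian mixtures, whatever the value of $\alpha$. The constant $8$ in (8) is therefore sharp.

## 5 Discussion

The interaction force removes every assumption on the target from the convergence of the KL flow, using one fixed kernel. A related line of work studies the Riemannian geometry of Sinkhorn divergences (Lavenant et al., 2024) and its flows of potential energies (Hardion and Lavenant, 2025). That geometry is also analyzed through a kernel embedding, but its tensor is different.

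Our theorems concern the flow and its exact time discretization, and are not bounds on computational cost. One MMD step turns any input into a bounded tilt of $\pi$, so carrying it out exactly can be as hard as sampling. The rate also depends on the normalization of the kernel through $D$. It degenerates for kernels of unit integral as the bandwidth tends to zero.

We have not treated initial data of infinite energy, or the flow over non-negative measures. We also do not know whether the set $S$ in Theorem 3.6 has full measure.

## A Appendix: proofs and technical details

The map $\xi\mapsto e^{\xi-\Lambda(\xi)}$ is smooth from $H$ to $C_b(X)$. The function $\Lambda$ is convex and Lipschitz on $H$. Its gradient is $m(\pi_\xi)$, and its Hessian $\Sigma_\xi$ is given by $\langle f,\Sigma_\xi g\rangle=\operatorname{Cov}_{\pi_\xi}(f,g)$. Since $\log(d\pi_\xi/d\pi)=\xi-\Lambda(\xi)$, every $\nu\in\mathcal P$ satisfies

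$$
\mathrm{D_{KL}}(\nu|\pi)=\mathrm{D_{KL}}(\pi_\xi|\pi)+\langle\xi,m(\nu)-m(\pi_\xi)\rangle+\mathrm{D_{KL}}(\nu|\pi_\xi).\tag{11}
$$

**Lemma A.1.**

*(a) If $r=\operatorname{osc}\xi$, then $|\log(d\pi_\xi/d\pi)|\le r$ and*
$$
\mathrm{D_{KL}}(\pi_\xi|\pi)\le\min\big\{r,\ r^2/8,\ \tfrac12e^r\operatorname{Var}_\pi\xi\big\}.
$$

*(b) For $\nu\in\mathcal P$ and $\eta>0$, there is $\xi\in H$ with $m(\pi_\xi)+\eta\xi=m(\nu)$.*

*(c) If $\xi^n\rightharpoonup\xi$ in $H$, then $\|\pi_{\xi^n}-\pi_\xi\|_1\to0$. Hence $\{\pi_\xi:\|\xi\|\le R\}$ is compact in total variation.*

*(d) Let $J$ be a bounded interval. If $\xi^n\rightharpoonup\xi$ in $L^2(J;H)$ and $m(\pi_{\xi^n_t})\to m(\mu_t)$ for a.e. $t$, with $\mu_t\in\mathcal P$, then $\mu_t=\pi_{\xi_t}$ for a.e. $t\in J$.*

*Proof.* (a) We have $\inf\xi\le\Lambda(\xi)\le\sup\xi$, which gives both bounds by $r$. With $\psi(s)=\Lambda(s\xi)$,

$$
\mathrm{D_{KL}}(\pi_\xi|\pi)=\psi'(1)-\psi(1)=\int_0^1s\operatorname{Var}_{\pi_{s\xi}}(\xi)\,ds .
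$$

The variance is at most $r^2/4$. It is also at most $e^r\operatorname{Var}_\pi\xi$, because $\pi_{s\xi}\le e^r\pi$.

(b) Minimize the strongly convex function $\Lambda(\xi)+\frac\eta2\|\xi\|^2-\langle\xi,m(\nu)\rangle$.

(c) Weak convergence in $H$ implies bounded pointwise convergence. Apply dominated convergence.

(d) For $\zeta\in H$, convexity gives $\Lambda(\zeta)\ge\Lambda(\xi_t^n)+\langle\zeta-\xi_t^n,m(\pi_{\xi_t^n})\rangle$. Integrate over a measurable subset of $J$ and let $n\to\infty$. The first term on the right is weakly lower semicontinuous, and the second converges because $m(\pi_{\xi^n})$ converges strongly in $L^2$. Taking $\zeta$ in a countable dense set shows that $m(\mu_t)$ is a subgradient of $\Lambda$ at $\xi_t$ for a.e. $t$. So $m(\mu_t)=m(\pi_{\xi_t})$, and $k$ is characteristic. ∎

### Proof of Theorem 3.1

**Step 1: a regularized flow.** For $\varepsilon>0$, consider the ordinary differential equation in $H$

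$$
(\Sigma_\xi+\varepsilon)\dot\xi=-A_{\pi_\xi}\xi,\qquad m(\pi_{\xi(0)})+\varepsilon\xi(0)=m(\mu_0).\tag{12}
$$

The initial value exists by Lemma A.1(b). The vector field is smooth and grows at most linearly, so there is a global solution $\xi^\varepsilon$. With $\mu_t^\varepsilon=\pi_{\xi_t^\varepsilon}$, integration gives

$$
m(\mu_t^\varepsilon)+\varepsilon\xi_t^\varepsilon=m(\mu_0)-\int_0^tA_{\mu_s^\varepsilon}\xi_s^\varepsilon\,ds.\tag{13}
$$

Put $E_\varepsilon=\mathrm{D_{KL}}(\mu^\varepsilon|\pi)+\frac\varepsilon2\|\xi^\varepsilon\|^2$ and $I_\varepsilon=\langle\xi^\varepsilon,A_{\mu^\varepsilon}\xi^\varepsilon\rangle$. This is a Moreau regularization of the KL energy in the MMD, of the kind studied by Glaser et al. (2021) and Neumayer et al. (2024). By (12), $\dot E_\varepsilon=\langle\xi^\varepsilon,(\Sigma_{\xi^\varepsilon}+\varepsilon)\dot\xi^\varepsilon\rangle=-I_\varepsilon$. By (11) with $\nu=\mu_0$, we have $E_\varepsilon(0)\le E_0$. Hence

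$$
\beta\int_0^\infty\|\xi^\varepsilon\|^2dt\le\int_0^\infty I_\varepsilon\,dt\le E_0 .
$$

**Step 2: the second-order estimate.** We drop $\varepsilon$ from the sub- and superscripts in this step, and put $v^2=\operatorname{Var}_\mu(\dot\xi)$ with $v\ge0$. Since $\dot\mu=(\dot\xi-\int\dot\xi\,d\mu)\mu$, we have $\|\dot\mu\|_1\le v$. Using (12),

$$
\begin{aligned}
\dot I&=2\langle\dot\xi,A_\mu\xi\rangle+\alpha\operatorname{Cov}_\mu(|\nabla\xi|^2,\dot\xi)\\
&=-2v^2-2\varepsilon\|\dot\xi\|^2+\alpha\operatorname{Cov}_\mu(|\nabla\xi|^2,\dot\xi)
\ \le\ -v^2+\frac{\alpha^2}4\int|\nabla\xi|^4d\mu .
\end{aligned}
$$

Moreover,

$$
\alpha^2\int|\nabla\xi|^4d\mu\le\kappa\,\big(\beta\|\xi\|^2\big)\Big(\alpha\int|\nabla\xi|^2d\mu\Big)\le\frac\kappa4I^2 .
$$

This proves (7). Therefore $Y=Ie^{\kappa E/16}$ satisfies $\dot Y\le-v^2$. In particular $Y$ is non-increasing, so for $0\le s<t$,

$$
(t-s)\beta\|\xi_t\|^2\le(t-s)Y(t)\le\int_s^tY\le E(s)e^{\kappa E(s)/16}.\tag{14}
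$$

Set $B=E_0e^{\kappa E_0/16}$. From (14) and an integration by parts in $\int t\,v^2\le-\int t\,\dot Y$, we obtain

$$
\beta\|\xi_t\|^2\le B/t,\qquad\int_0^\infty t\,v(t)^2dt\le\int_0^\infty Y\le B.\tag{15}
$$

**Step 3: the limit $\varepsilon\to0$.** By (15), $\|\mu_t^\varepsilon-\mu_s^\varepsilon\|_1\le\sqrt{B\log(t/s)}$ for $0<s<t$. Lemma A.1(c) and the Arzelà–Ascoli theorem give a sequence $\varepsilon\to0$ along which:

- $\mu^\varepsilon_t\to\mu_t$ in total variation, locally uniformly on $(0,\infty)$;
- $\xi^\varepsilon\rightharpoonup\xi$ in $L^2(0,\infty;H)$;
- $v_\varepsilon\rightharpoonup v$ in $L^2(t\,dt)$.

By Lemma A.1(d), $\mu_t=\pi_{\xi_t}$ for a.e. $t$. By (3), $A_{\mu_t^\varepsilon}\to A_{\mu_t}$ boundedly in operator norm. So (13) passes to the limit and $\mu$ is a solution. It also satisfies

$$
\|\mu_t-\mu_s\|_1\le\int_s^tv\le\sqrt{B\log(t/s)}\qquad(0<s<t).\tag{16}
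$$

Fix $t>0$. The densities $d\mu_t^\varepsilon/d\pi$ are uniformly bounded and converge in $L^1(\pi)$, and $\varepsilon\|\xi_t^\varepsilon\|^2\to0$ by (15). Thus $E_\varepsilon(t)\to E(t)$, and $E(t)\le E_0$. Let $\zeta_t$ be a weak limit point of $\xi_t^\varepsilon$. Then $\mu_t=\pi_{\zeta_t}$, and (14) gives

$$
(t-s)\beta\|\zeta_t\|^2\le E(s)e^{\kappa E(s)/16}.
$$

Lemma A.1(a) now yields (5).

By (11), $|E(t)-E(s)|\le\max\{\|\zeta_s\|,\|\zeta_t\|\}\,\|m(\mu_t)-m(\mu_s)\|$. So $E$ is locally absolutely continuous on $(0,\infty)$. For a.e. $t$, (11) also shows that $s\mapsto E(s)-\langle\xi_t,m(\mu_s)\rangle$ is minimal at $s=t$. Differentiating there gives $\dot E(t)=-I(t)$.

**Step 4: uniqueness.** Let $(\mu,\xi)$ be the solution just constructed and let $(\tilde\mu,\tilde\xi)$ be any solution. As in weak–strong uniqueness arguments, we measure their difference in the metric of the first. Put

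$$
w=m(\mu)-m(\tilde\mu),\qquad\phi=A_\mu^{-1}w,\qquad N=\langle w,\phi\rangle\ge\beta\|\phi\|^2,\qquad\Delta=\|\mu-\tilde\mu\|_1 .
$$

By (3) and (16), $t\mapsto A_{\mu_t}^{-1}$ is locally absolutely continuous in operator norm on $(0,\infty)$. Hence so is $N$. The identity $A_{\mu_s}^{-1}-A_{\mu_t}^{-1}=A_{\mu_s}^{-1}(A_{\mu_t}-A_{\mu_s})A_{\mu_t}^{-1}$ gives, almost everywhere,

$$
\dot N\le2\langle\dot w,\phi\rangle+\kappa\beta v\|\phi\|^2 .
$$

We have $\dot w=-A_\mu(\xi-\tilde\xi)-(A_\mu-A_{\tilde\mu})\tilde\xi$. By Pinsker's inequality,

$$
\langle\xi-\tilde\xi,w\rangle=\mathrm{D_{KL}}(\mu|\tilde\mu)+\mathrm{D_{KL}}(\tilde\mu|\mu)\ge\Delta^2 .
$$

Therefore

$$
\dot N\le-2\Delta^2+2\kappa\beta\Delta\|\tilde\xi\|\|\phi\|+\kappa vN\le\Big(\frac{\kappa^2\beta}2\|\tilde\xi\|^2+\kappa v\Big)N .
$$

Grönwall's lemma and (16) give, for $0<s<t$,

$$
N(t)\le N(s)\exp\Big(\frac{\kappa^2\beta}2\int_0^t\|\tilde\xi\|^2+\kappa\sqrt{B\log(t/s)}\Big).\tag{17}
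$$

By (4) and Cauchy–Schwarz, $N(s)\le C(\|w(0)\|^2+s)$ for $s\le1$. If $w(0)=0$, we let $s\to0$, as in Nagumo's uniqueness criterion. Since $s\,e^{C\sqrt{\log(1/s)}}\to0$, we get $N(t)=0$. Thus $\tilde\mu=\mu$, and (4) gives $\tilde\xi=\xi$ almost everywhere.

**Step 5: stability.** For the data in (6), we have $\beta\int_0^\infty\|\tilde\xi\|^2\le M$, the same bound for $\xi$, and $B\le Me^{\kappa M/16}$. For $t\le\delta^2$, use $N(t)\le C\delta^2$. For $\delta^2\le t\le\delta^{-2}$, use (17) with $s=\delta^2$. For $t\ge\delta^{-2}$, use the bound $E(t)\le T/t$ from Theorem 3.2, whose proof does not rely on this step. By (2) and Pinsker's inequality, both solutions are then within $C\delta$ of $\pi$. Since $\|w\|^2\le(1+\kappa)\beta N$, (6) follows. ∎

### Proof of Theorem 3.2

Let $r=\operatorname{osc}\xi\le D\|\xi\|$. Lemma A.1(a) gives

$$
\beta\|\xi\|^2\ge r^2/T\ge\max\{8E,E^2\}/T .
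$$

Adding $\alpha\int|\nabla\xi|^2d\pi_\xi\ge\alpha c_{\rm LSI}E$ proves (8). Along the flow, it follows that $\dot E\le-(\alpha c_{\rm LSI}+8/T)E$ and $\dot E\le-E^2/T$. Integrating from $s$ to $t$, using $E(s)\le E_0$ and letting $s\to0$ gives (9). ∎

### Proof of Theorem 3.3

**Upper bounds.** We may restrict to the time interval on which $E>0$. Let $r=\operatorname{osc}\xi_t$. Since $\mu_t\ge e^{-r}\pi$, Lemma A.1(a) gives

$$
I\ge e^{-r}\langle\xi,A_\pi\xi\rangle\ge e^{-r}\lambda\operatorname{Var}_\pi\xi\ge2\lambda e^{-2r}E\ge2\lambda(1-2r)E .
$$

Also $r\sqrt{8E}\le r^2\le TI=-T\dot E$, so $\int_s^tr\le T\sqrt{E(s)/2}$. Hence, for $0<s\le t$,

$$
E(t)\le E(s)\exp\Big(-2\lambda\big(t-s-T\sqrt{2E(s)}\big)\Big).\tag{18}
$$

Taking $s=T$ and using $E(T)\le1$ proves the first bound. For the second, apply (5) with $s=t-T$, where $E(s)\le\min\{1,e^{-2\lambda(t-4T)}\}$.

**Lower bound.** The embedding $H\to L^2(\pi)$ is compact, by dominated convergence. The variance does not vanish identically on $H$, because $H$ separates points and $\pi$ is not a Dirac mass. Hence the infimum defining $\lambda$ is attained at some $f$ with $\operatorname{Var}_\pi f=1$, and

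$$
\langle A_\pi f,g\rangle=\lambda\operatorname{Cov}_\pi(f,g)\qquad(g\in H).
$$

Let $y(t)=\int f\,d(\mu_t-\pi)$. The second derivative of $s\mapsto\int f\,d\pi_{s\xi}$ is a centered third moment, bounded in absolute value by $\operatorname{osc}f\,(\operatorname{osc}\xi)^2$. So $y=\operatorname{Cov}_\pi(f,\xi_t)+O(\|\xi_t\|^2)$. Also $\|\mu_t-\pi\|_1\le D\|\xi_t\|/2$ by Lemma A.1(a) and Pinsker's inequality. With (3), this gives

$$
\dot y=-\langle A_{\mu_t}f,\xi_t\rangle=-\lambda y+O(I),
$$

with constants independent of the initial datum.

Take $\mu_0=\pi_{\delta f}$ with $\delta>0$ small. Then $y(0)=\delta+O(\delta^2)$ and $E_0=O(\delta^2)$. Letting $s\to0$ in (18) gives $E(t)\le C\delta^2e^{-2\lambda t}$, so

$$
\int_0^\infty e^{\lambda t}I\,dt\le E_0+\lambda\int_0^\infty e^{\lambda t}E\,dt=O(\delta^2).
$$

For small $\delta$, it follows that $e^{\lambda t}y(t)\ge\delta/2$ for all $t$. Pinsker's inequality finishes the proof. ∎

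### Proof of Proposition 3.4

The relation $\mu=\pi_{-\xi}$ is equivalent to $\pi\propto e^\xi\mu$. In that case $\mathrm{D_{KL}}(\mu|\pi)$ equals the left side of (10). Since $Q_\mu(-\xi)=Q_\mu(\xi)$, the equivalence follows.

For the second claim, fix $b\in C_c^\infty$ that equals $1$ on one open ball in $X$ and $0$ on another. Let $\mu$ give these balls masses $p$ and $1-p$. Take $\xi=sb$ with $s=2\log(1/p)$. As $p\to0$, the left side of (10) is at least $\log(1/p)-sp\to\infty$, while $Q_\mu(\xi)\le Cps^2\to0$. ∎

### Proof of Theorem 3.5

(a) The Wasserstein step has a unique minimizer, because the KL energy is strictly convex with weakly compact sublevel sets, and $W_2^2(\cdot,\mu^\ell)$ is convex and lower semicontinuous. This step does not increase the energy.

Let $\nu=\mu^{\ell+1/2}$, and take $\xi=\xi^{\ell+1}$ from Lemma A.1(b). By (11), the objective of the MMD step at $\mu$ exceeds its value at $\pi_\xi$ by $\mathrm{D_{KL}}(\mu|\pi_\xi)+\frac1{2\eta}\operatorname{MMD}^2(\mu,\pi_\xi)$. So $\mu^{\ell+1}=\pi_\xi$. Comparing with $\mu=\pi$ gives the bound $D^2/(2\eta)$.

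Write $E^+=\mathrm{D_{KL}}(\pi_\xi|\pi)$. By (11), Pinsker's inequality, (2) and $\|\xi\|^2\ge8E^+/D^2$,

$$
\mathrm{D_{KL}}(\nu|\pi)\ge E^++\Big(\eta+\frac{2\eta^2}{D^2}\Big)\|\xi\|^2\ge\Big(1+\frac{4\eta}{D^2}\Big)^2E^+ .\tag{19}
$$

(b) Put $W_\ell=W_2(\mu^{\ell+1/2},\mu^\ell)$ and $\rho^\ell=d\mu^{\ell+1/2}/d\pi$. We use the optimality condition for the Wasserstein step (Santambrogio, 2015, §8.3): $\log\rho^\ell$ is Lipschitz, and $\mathrm{id}+\tau\nabla\log\rho^\ell$ is the optimal map from $\mu^{\ell+1/2}$ to $\mu^\ell$. Together with minimality and (19), it gives

$$
W_\ell^2=\tau^2\int\frac{|\nabla\rho^\ell|^2}{\rho^\ell}d\pi,\qquad\sum_\ell\Big(\frac{W_\ell^2}{2\tau}+\eta\|\xi^{\ell+1}\|^2\Big)\le\mathrm{D_{KL}}(\mu^0|\pi).\tag{20}
$$

For $f\in H$, the gradient $\nabla f$ is uniformly continuous on $X$. So

$$
\int f\,d(\mu^{\ell+1}-\mu^\ell)=-\alpha h\int\nabla f\cdot\nabla\rho^\ell\,d\pi-\beta h\langle f,\xi^{\ell+1}\rangle+R_\ell,\tag{21}
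$$

where $|R_\ell|\le\delta W_\ell+C_\delta W_\ell^2$ for every $\delta>0$. By (20), $\sum_{\ell h\le t}W_\ell$ is bounded and $\sum W_\ell^2=O(h)$. Hence $\sum_{\ell h\le t}|R_\ell|\to0$.

On $(\ell h,(\ell+1)h]$, set $(\mu^h,\bar\mu^h,\xi^h,\rho^h)=(\mu^{\ell+1},\mu^{\ell+1/2},\xi^{\ell+1},\rho^\ell)$, and put $\mu_0^h=\bar\mu_0^h=\mu^0$. By (2) and (20),

$$
\operatorname{MMD}(\mu_t^h,\mu_s^h)\le C\sqrt{|t-s|+h},\qquad\operatorname{MMD}(\mu_t^h,\bar\mu_t^h)\le C\sqrt h .
$$

Since $X$ is compact, the MMD metrizes the compact weak topology of $\mathcal P$. Along a subsequence, $\mu^h$ and $\bar\mu^h$ therefore converge locally uniformly to a curve $\mu$, and $\xi^h\rightharpoonup\xi$ in $L^2(0,\infty;H)$. Lemma A.1(d) gives $\mu_t=\pi_{\xi_t}$ for a.e. $t$.

The functions $\rho^h$ are equi-integrable on $(0,t)\times X$, because their entropies are bounded. By (20) and Cauchy–Schwarz, so are the $\nabla\rho^h$. These gradients thus converge weakly in $L^1$ to their distributional limit, which is $(d\mu_t/d\pi)\nabla\xi_t$. Summing (21) and passing to the limit gives (4). By uniqueness, the whole family converges. ∎

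### Proof of Theorem 3.6

We use the following standard facts about the Gaussian space (see Steinwart and Christmann, 2008, §4.4). They also follow from the formula $\|f\|^2=c\int|\hat f(\omega)|^2e^{\sigma^2|\omega|^2/2}d\omega$.

- Each $f\in\mathcal H$ extends uniquely to an entire function on $\mathbb C^d$, with $|f(z)|\le\|f\|e^{|\operatorname{Im}z|^2/\sigma^2}$.
- On $\mathbb R^d$, the function $f$ and each of its derivatives are bounded by a multiple of $\|f\|$ and vanish at infinity. In particular $H=\mathcal H$.
- The space contains $p(x)e^{-|x|^2/2\sigma^2}$ for every polynomial $p$. It therefore approximates every smooth function in $C^1(X)$.

For an admissible curve $\mu$, call $\xi_t=A_{\mu_t}^{-1}\dot m_t$ its *potential*.

**Step 1: existence and constant speed.** Linear interpolation has finite action. By (3), a minimizing sequence is bounded in $W^{1,2}$, and $m(\mathcal P)$ is compact. So a subsequence converges uniformly, with weakly convergent derivatives. The action is lower semicontinuous for this convergence, since

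$$
\mathcal A(\mu)=\sup_{\zeta\in L^2(0,1;H)}\int_0^1\big(2\langle\zeta,\dot m\rangle-\langle\zeta,A_\mu\zeta\rangle\big)dt .
$$

Hence there is a minimizer $\mu$, with potential $\xi$.

For $\chi\in C_c^\infty(0,1)$ and small $|\varepsilon|$, let $\theta(t)=t+\varepsilon\chi(t)$. The curve $\mu_{\theta(t)}$ has potential $\theta'(t)\xi_{\theta(t)}$. With $e(t)=\langle\xi_t,A_{\mu_t}\xi_t\rangle$, its action is $\int\theta'(\theta^{-1}(s))e(s)\,ds$. Differentiating at $\varepsilon=0$ gives $\int\chi'e=0$. Thus $e$ is almost everywhere equal to the constant $\mathcal A(\mu)>0$, and

$$
\mathcal A(\mu_{\theta(\cdot)})=\mathcal A(\mu)\Big(1+\varepsilon^2\int\chi'^2\Big).\tag{22}
$$

**Step 2: uniqueness.** Let $\nu$ be admissible with the same endpoints and potential $\zeta$. Since $A_\mu$ is affine in $\mu$, differentiating $\mathcal A((1-s)\mu+s\nu)$ at $s=0^+$ gives

$$
\int_0^1\Big(2\big\langle\xi,\tfrac d{dt}(m(\nu)-m(\mu))\big\rangle-\alpha\int|\nabla\xi|^2d(\nu-\mu)\Big)dt\ge0.\tag{23}
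$$

The integrand equals $\langle\zeta,A_\nu\zeta\rangle-\langle\xi,A_\mu\xi\rangle-\langle\zeta-\xi,A_\nu(\zeta-\xi)\rangle$. Therefore

$$
\beta\int_0^1\|\zeta-\xi\|^2dt\le\mathcal A(\nu)-\mathcal A(\mu).\tag{24}
$$

If $\nu$ is also minimal, then $\zeta=\xi$. The signed measure $w=\nu-\mu$ then solves $\partial_tw+\alpha\operatorname{div}(w\nabla\xi)=0$ with $w_0=0$. This holds first against test functions in $H$, and then against all smooth ones by density. The field $\nabla\xi_t$ is bounded and Lipschitz on $\mathbb R^d$, uniformly in $t$. Signed solutions of such a continuity equation are unique (Ambrosio et al., 2008, Proposition 8.1.7), so $w=0$.

Every constant-speed geodesic in the metric sense is also equal to $\mu$. Indeed, joining its time-$t$ point to both endpoints by minimizers, rescaled to $[0,t]$ and $[t,1]$, produces a minimizer of $\mathcal A$.

**Step 3: regularity in time.** We use the time-translation method of Brenier (1999); see also Santambrogio (2018). Let $J\Subset(0,1)$ be an interval and choose $\chi=1$ on $J$. Then (22) and (24) give

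$$
\int_J\|\xi_{t+\varepsilon}-\xi_t\|^2dt\le C\varepsilon^2 .
$$

Hence $\xi\in W^{1,2}_{\rm loc}((0,1);H)$. We take its continuous representative. Since $e$ is a positive constant, (3) shows that $\xi_t\ne0$ for every $t\in(0,1)$.

**Step 4: the support of $\mu_t$.** For a.e. $t$, define on $\mathbb R^d$

$$
h_t=2\dot\xi_t+\alpha|\nabla\xi_t|^2 .
$$

This function is real-analytic and vanishes at infinity. In (23), take $\nu_t=(1-\chi(t))\mu_t+\chi(t)\delta_x$, with $x\in X$, $\chi\in C_c^\infty(0,1)$ and $0\le\chi\le1$. Integrating by parts in time gives

$$
\int_0^1\chi(t)\Big(\int h_t\,d\mu_t-h_t(x)\Big)dt\ge0 .
$$

Let $x$ range over a countable dense subset of $X$. For a.e. $t$, we find that $\mu_t$ is supported on the set where $h_t=\max_Xh_t$.

Let $S$ consist of those such times for which $h_t\not\equiv0$. For $t\in S$, the function $h_t$ is non-constant, because it vanishes at infinity. So $h_t-\max_Xh_t$ is a non-zero real-analytic function. Its zero set is Lebesgue-null, and meets $X$ in a finite set if $d=1$.

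**Step 5: $S$ has positive measure in every interval.** Suppose instead that $h_t\equiv0$ for a.e. $t$ in an open interval $J$. The curve $t\mapsto\xi_t$ is continuous in $C_b^3(\mathbb R^d)$. Thus $u_t=\nabla\xi_t$ is a classical solution of

$$
\partial_tu+\alpha(u\cdot\nabla)u=0\qquad\text{on }J\times\mathbb R^d,
$$

and it is constant along characteristics. For $s,t\in J$ and $r=\alpha(t-s)$, this means

$$
u_t(z+ru_s(z))=u_s(z)
$$

for all $z\in\mathbb R^d$. Both sides are entire, so the identity holds on $\mathbb C^d$. It follows that $(\mathrm{id}-ru_t)\circ(\mathrm{id}+ru_s)=\mathrm{id}$ on $\mathbb C^d$. By the chain rule,

$$
g_r(z)=\det\big(\mathrm{Id}+r\nabla^2\xi_s(z)\big)
$$

has no zeros in $\mathbb C^d$.

Fix $x\in\mathbb R^d$. By the growth bound and Cauchy's estimates, $\omega\mapsto g_r(x+\omega e_1)$ is an entire function of order at most two, where $e_1$ is the first coordinate vector. It has no zeros, so by Hadamard's factorization theorem it equals $e^{q(\omega)}$ for a polynomial $q$. It tends to $1$ as $\omega\to\pm\infty$ along the real axis. This forces first $\operatorname{Re}q$ and then $\operatorname{Im}q$ to be constant on that axis. Hence $g_r(x)=1$.

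This holds for all small $r$, so every eigenvalue of the symmetric matrix $\nabla^2\xi_s(x)$ is zero. As $x$ was arbitrary, $\xi_s$ is affine. It vanishes at infinity, so $\xi_s=0$, contradicting Step 3. ∎
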